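\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}

\newcommand\f[1]{\mathsf{#1}}
\newcommand\Sort{\f{Sort}\,}
\newcommand\Type{\f{Type}}
\newcommand\U{\f{U}}
\newcommand\Lv{\f{L}}
\newcommand\imax{\f{imax}}
\newcommand\cast{\f{cast}}
\newcommand\e{\varepsilon}
\newcommand\rw{\hookrightarrow}
\newcommand\ov{\bowtie}
\newcommand\dec{\Vdash}
\newcommand\rb[1]{\lfloor #1\rfloor}
\newcommand\ang[1]{\langle #1\rangle}
\newcommand\sk{\mathrm{sk}}
\newcommand\va{\vec\alpha}
\newcommand\theory[2]{\medskip\noindent{\bf Theory $\Sigma_{#1}$ for #2.}}

\begin{document}
\title{A Sound and Conservative Encoding of Lean's Type Theory in Dedukti}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sound and Conservative Encoding of Lean in Dedukti}
\institute{}
\maketitle

\begin{abstract}
Blanqui and Vaishnav translate a subsystem of Lean to Dedukti and prove that typing is preserved, assuming uniqueness of types and injectivity of sorts. We show that their target theory proves the false proposition. We then give another encoding, which needs neither assumption and covers Lean's ideal type theory with its $\eta$-rules and proof irrelevance, primitive projections and local definitions being read as abbreviations. Each environment becomes a finite orthogonal Dedukti theory with subject reduction, and a type is inhabited in Lean if and only if its translation is inhabited in Dedukti. Functions, definitions, recursors, quotients and universe polymorphism need no casts by themselves. The $\eta$-rules and proof irrelevance are handled by explicit casts.
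\end{abstract}

\section{Introduction}

A logical framework such as Dedukti lets one recheck a formal library independently of the system that produced it, and serves as a common format from which proofs can be sent elsewhere. Both uses require two guarantees. The encoding must be \emph{sound}: the translation of a provable statement is provable. It must also be \emph{conservative}: a statement whose translation is provable was provable in the first place. The second guarantee is the one that gives a meaning to a successful check.

For Lean, the best result we know is due to Blanqui and Vaishnav \cite{bv}. It concerns Lean$^-$, the subsystem without proof irrelevance, K-like reduction and $\eta$ for unit types, to which Lean is first translated by inserting casts \cite{lean4less}. They prove soundness under two hypotheses on Lean$^-$: any two types of a term are convertible, and convertible sorts have equivalent levels. Their rewrite system is not confluent, and they leave conservativity as an expected property.

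We show that this expectation fails for their theory, and we construct an encoding that is sound, conservative and confluent (Theorem~\ref{th-main}). It applies directly to Lean as well as to Lean$^-$, in the presentation fixed below, and its proof uses neither hypothesis. There is a price. Our translation follows typing derivations, and it uses casts for the $\eta$-rules of functions and structures, which \cite{bv} leaves to Dedukti's conversion. We make no claim about termination.

The long proofs are outlined in the text and given in full after the references.

\subsection{Lean's core calculus}

Level expressions are generated by $l=\alpha\mid 0\mid\f{s}\,l\mid\f{max}\,l\,l\mid\imax\,l\,l$. They are evaluated in $\mathbb N$, with $\imax(i,0)=0$ and $\imax(i,j)=\max(i,j)$ for $j>0$. We write $l\simeq l'$ if $l$ and $l'$ agree under all valuations. Equivalent expressions are interchangeable in Lean judgments, so we call \emph{level} a class modulo $\simeq$ and build terms from levels:
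$$t=x\mid\Sort l\mid c[\vec l]\mid t\,t\mid\lambda x{:}t,t\mid\Pi x{:}t,t.$$
Judgments $\vdash\Gamma$, $\Gamma\vdash t:A$ and $\Gamma\vdash t\equiv u:A$ are relative to an environment of closed declarations $c[\va]:A$ and closed equations $[\va]\ t\equiv u:A$. A context is well formed if each of its types has a sort in the preceding part. In a well-formed context, variables have their declared types, $\Sort l:\Sort(\f s\,l)$, and for every level substitution $\theta$ the environment gives $c[\va\theta]:A\theta$ and $t\theta\equiv u\theta:A\theta$. Equality at a given type is reflexive on the terms of that type, symmetric and transitive. The other rules are:
\begin{gather*}
\frac{\Gamma\vdash A\equiv A':\Sort l\quad\Gamma,x{:}A\vdash B\equiv B':\Sort m}{\Gamma\vdash\Pi x{:}A,B\equiv\Pi x{:}A',B':\Sort(\imax\,l\,m)}\,\text{(prod)}\\
\frac{\Gamma\vdash A\equiv A':\Sort l\quad\Gamma,x{:}A\vdash t\equiv t':B}{\Gamma\vdash\lambda x{:}A,t\equiv\lambda x{:}A',t':\Pi x{:}A,B}\,\text{(lam)}\\
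\frac{\Gamma\vdash t\equiv t':\Pi x{:}A,B\quad\Gamma\vdash u\equiv u':A}{\Gamma\vdash t\,u\equiv t'\,u':B[x/u]}\,\text{(app)}\\
\frac{\Gamma,x{:}A\vdash t:B\quad\Gamma\vdash u:A}{\Gamma\vdash(\lambda x{:}A,t)\,u\equiv t[x/u]:B[x/u]}\,(\beta)\\
\frac{\Gamma\vdash t\equiv t':A\quad\Gamma\vdash A\equiv B:\Sort l}{\Gamma\vdash t\equiv t':B}\,\text{(conv)}
\end{gather*}
The first four also have the \emph{formation premises} $\Gamma\vdash A:\Sort l$ and $\Gamma,x{:}A\vdash B:\Sort m$. Each rule except $(\beta)$ has a typing version, obtained by deleting the primed terms. We write $\cong$ for the equivalence relation generated, in a given context, by equality at some sort.

We only use the elementary structural properties of this system: weakening, substitution of terms and levels, context conversion, functionality (equal substitutions give equal instances), and validity (the components of a derivable judgment are well typed).

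\subsection{Lean's other constructions and definitional equalities}\label{sec-env}

An \emph{environment} is a finite list of blocks of the following five kinds, each well typed in the preceding ones.
\begin{enumerate}
\item An \emph{axiom} $c[\va]:A$.
\item A \emph{definition}: $c[\va]:A$ with an equation $c[\va]\equiv t:A$, where $t:A$ holds before $c$ is declared.
\item An \emph{inductive family} \cite{carneiro}. Its data, typed before the block, are a level $l$, parameters $\vec p{:}\vec P$ and indices $\vec x{:}\vec X$; for each constructor $c$, non-recursive fields $\vec b{:}\vec B$ and terms $\vec u:\vec X$; and for each recursive field $r$ of $c$, a telescope $\vec y{:}\vec Y$ and terms $\vec v:\vec X$. Omitting level arguments, the block is
$$\begin{array}{l}
I:\Pi\vec p\,\vec x,\Sort l\qquad c:\Pi\vec p\,\vec b,\Pi(r:\Pi\vec y,I\vec p\,\vec v)_r,I\vec p\,\vec u\\
\f{rec}:\Pi\vec p,\Pi Q{:}(\Pi\vec x,I\vec p\,\vec x\to\Sort k),\Pi(h_c{:}H_c)_c,\Pi\vec x,\Pi y{:}I\vec p\,\vec x,Q\,\vec x\,y\\
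\f{rec}\,\vec p\,Q\,\vec h\,\vec u\,(c\,\vec p\,\vec b\,\vec r)\equiv h_c\,\vec b\,\vec r\,(\lambda\vec y,\f{rec}\,\vec p\,Q\,\vec h\,\vec v\,(r\,\vec y))_r
\end{array}$$
where $H_c=\Pi\vec b\,\vec r,(\Pi\vec y,Q\,\vec v\,(r\,\vec y))_r\to Q\,\vec u\,(c\,\vec p\,\vec b\,\vec r)$ and $k$ is $0$ or a new level variable. The order of the fields and Lean's side conditions on $l$ and $k$ play no role here.
\item The \emph{quotient} constants. With parameters $A{:}\Sort\alpha$ and $R{:}A\to A\to\Sort 0$, they are $\f{Quot}\,A\,R:\Sort\alpha$, $\f{class}\,A\,R:A\to\f{Quot}\,A\,R$ and $\f{lift}\,A\,R\,B\,f\,h:\f{Quot}\,A\,R\to B$, where $B:\Sort\gamma$, $f:A\to B$, and $h$ proves that $f$ respects $R$. The equation is $\f{lift}\,A\,R\,B\,f\,h\,(\f{class}\,A\,R\,a)\equiv f\,a$.
\item An \emph{extra equation}: any $[\va]\ t\equiv u:A$ with $t:A$ and $u:A$.
\end{enumerate}
An equation over a telescope $\Xi$ stands for the closed equation obtained by abstracting both sides over $\Xi$. By $(\beta)$ and congruence, this is the same as allowing its instances at well-typed arguments. Environments of closed equations are also used in \cite{lean4lean}.

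The equations of kinds 3 and 4 have a common shape, which we call an \emph{elimination}:
\begin{equation}\label{eq-elim}
\begin{array}{c}
d:\Pi\vec p{:}\vec P,\Pi\vec z{:}\vec Z,\Pi\vec x{:}\vec X,\Pi y{:}I\vec p\,\vec x,T\qquad c:\Pi\vec p{:}\vec P,\Pi\vec b{:}\vec B,I\vec p\,\vec u\\[1mm]
\vec p{:}\vec P,\ \vec z{:}\vec Z,\ \vec b{:}\vec B\ \vdash\ d\,\vec p\,\vec z\,\vec u\,(c\,\vec p\,\vec b)\equiv t.
\end{array}
\end{equation}
Here $\vec b$ lists all the fields. The constants $I$ and $c$ have the same level parameters, and $d$ has these and at most one more.

Lean's remaining conversion rules are extra equations. For example, $\eta$ for functions is $f\equiv\lambda x{:}A,f\,x$ over $A{:}\Sort\alpha$, $B{:}A\to\Sort\gamma$, $f{:}\Pi x{:}A,B\,x$, and proof irrelevance is $p\equiv q$ over $P{:}\Sort0$, $p{:}P$, $q{:}P$. Likewise, $\eta$ for structures, $\eta$ for unit-like types and K-like reduction give one equation for each type concerned. Lean and Lean$^-$ thus differ only in their extra equations. Declarations outside the format above, such as mutual or nested families, can be entered as axioms and extra equations. Local definitions are expanded, and a primitive projection is read as an application of the projection function defined from the recursor, a reading described in \cite{bv}.

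\subsection{Dedukti}

Dedukti is the $\lambda\Pi$-calculus \cite{hhp} whose conversion $\equiv_D$ is generated, on untyped terms, by $\beta$ and by the rewrite rules $\rw$ of a theory \cite{cd}. We write $\vdash_D$ for its typing relation. We use no $\eta$-conversion, no rule priorities, no matching modulo equations and no private symbols.

A theory is \emph{orthogonal} if its rules, together with $\beta$, are left-linear and have no critical pair. Orthogonal higher-order rewrite systems are confluent \cite{klop}. In a confluent theory, products are injective, types are unique up to $\equiv_D$, and $\beta$ preserves typing. Subject reduction then holds provided that each rewrite rule preserves the types of its instances \cite{saillard}.

\section{Translation overview}

We first explain why a new theory is needed. In \cite{bv}, a level variable is encoded with symbols $\f v$ and $\f{inst}$, which obey $\f v\,(\f{inst}\,l)\,\_\rw l$ and, with lower priority, $\f v\,\_\,i\rw g(i)$ for a term $g(i)$ depending only on $i$. As equations, these rules identify all levels, since $l\equiv_D\f v\,(\f{inst}\,l)\,0\equiv_D g(0)$. Respecting the priority does not restore consistency.

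\begin{proposition}\label{prop-collapse}
In the theory $\Sigma_U,\Sigma_{poly},\Sigma_P$ of \cite{bv}, the translation of $\Pi P{:}\Sort0,P$ is inhabited, by a derivation that respects the priority of the rules for $\f v$. Hence that encoding is not conservative, unless Lean$^-$ is inconsistent.
\end{proposition}

\begin{proof}
This proof uses the symbols of \cite{bv}, where $\f u\,a:\U(\f{succ}\,a)$ and $\e\,\_\,(\f u\,a)\rw\U\,a$. Let
$$C=\lambda a{:}\Lv,\lambda b{:}\Lv,\lambda A{:}\U(\f v\,a\,0),(\lambda B{:}\U(\f v\,b\,0),B)\,A.$$
As $a$ and $b$ are variables, only the second rule applies to $\f v\,a\,0$ and $\f v\,b\,0$, and both rewrite to $g(0)$. So $C:\Pi a{:}\Lv,\Pi b{:}\Lv,\U(\f v\,a\,0)\to\U(\f v\,b\,0)$. By the first rule,
$$\star=C\,(\f{inst}\,(\f{succ}\,\f{zero}))\,(\f{inst}\,\f{zero})\,(\f u\,\f{zero})$$
has type $\U\,\f{zero}$, and $\e\,\f{zero}\,\star$ reduces to $\U\,\f{zero}$. Also $\imax\,\f{zero}\,\f{zero}\equiv_D\f{zero}$. Thus $\U\,\f{zero}$, $\e\,\f{zero}$, $\star$ and $\pi\,\f{zero}\,\f{zero}$ satisfy the declarations and equations of the Cousineau--Dowek embedding of the pure type system with $*:*$. That embedding preserves typing \cite{cd}, and $\Pi P{:}*,P$ is inhabited by Girard's paradox \cite{hurkens}. We obtain a term of type $\Pi P{:}\U\,\f{zero},\e\,\f{zero}\,P$, which is the required type up to conversion.\qed
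\end{proof}

This does not contradict the soundness theorem of \cite{bv}. Our main result is the following. It combines Theorems~\ref{th-sound}, \ref{th-free} and~\ref{th-cons}; translations and the type $\ov$ are defined in Section~\ref{sec-ov}.

\begin{theorem}\label{th-main}
For every environment $E$ as in Section~\ref{sec-env}, there is a finite orthogonal Dedukti theory $\Sigma_E$ with subject reduction and the following properties. If $\Gamma\vdash T:\Sort l$, then $\Gamma$ and $T$ have translations $|\Gamma|$ and $\|T\|$, and for any choice of them:
\begin{enumerate}
\item if $\Gamma\vdash t:T$, then $t$ has a translation with $\Sigma_E,|\Gamma|\vdash_D|t|:\|T\|$;
\item from any $M$ with $\Sigma_E,|\Gamma|\vdash_D M:\|T\|$, one can compute a Lean term $M{\downarrow}$ with $\Gamma\vdash M{\downarrow}:T$, and $|t|{\downarrow}=t$;
\item for $t$ and $u$ of type $T$, we have $\Gamma\vdash t\equiv u:T$ iff $|t|\ov|u|$ is inhabited in $\Sigma_E,|\Gamma|$.
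\end{enumerate}
If $E$ has no extra equation, all translations, including that of $E$, can be chosen without casts, and then $\Gamma\vdash t\equiv u:T$ iff $|t|\equiv_D|u|$.
\end{theorem}

Two ideas make this possible. The first is to give one name to each level and to each elementary relation between levels. Instantiating a polymorphic constant is then a renaming, and needs no rewrite rule.

The second concerns casts. Without uniqueness of types, a Lean term may be used at two types that we cannot prove convertible, and we must still compare its two translations. Say that $t:A$ and $u:B$ \emph{overlap} in $\Gamma$ if there is a term $s$ such that
$$\Gamma\vdash s\equiv t:A\qquad\text{and}\qquad\Gamma\vdash s\equiv u:B.$$
When $A=B$, this is definitional equality. In general it is compatible with application, even if nothing relates the two function types. We do not need it to be transitive, except when two of the three terms have the same type, and that case is immediate. The type $\ov$ axiomatizes this relation.

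\section{Dedukti theory for universe levels}

Let $\Lv$ be the first-order data type of level expressions, with constructors $\f{var}$ (applied to a numeral), $0$, $\f s$, $\f{max}$ and $\imax$. Let $\f B$ be the type of Booleans.

\begin{lemma}\label{lem-eq}
There is a finite, orthogonal and terminating first-order system with a symbol $\f{eq}:\Lv\to\Lv\to\f B$, in which closed terms reduce to constructor terms, and $\f{eq}\,l\,l'$ reduces to $\f{true}$ iff $l\simeq l'$.
\end{lemma}

\begin{proof}
Let $n$ be the number of occurrences of $\f s$ in $l$ and $l'$. Consider the valuations whose set of zeros is a fixed set $Z$ of variables. On these, each subexpression is always zero or always positive, so each $\imax$ is $0$ or a maximum. Hence $l$ has the form $\max(c,(\alpha+k_\alpha)_{\alpha\in V})$ with $V\cap Z=\emptyset$ and $c,k_\alpha\le n$. We may replace $c$ by the value $v\le n+1$ that $l$ takes when all variables outside $Z$ equal $1$. Raising one such variable $\alpha$ to $n+2$ gives $n+2+k_\alpha$ if $\alpha\in V$, and $v$ otherwise. So $l\simeq l'$ iff they agree on all valuations of their variables bounded by $n+2$. This test is primitive recursive, and the equations of a primitive recursive definition form a system of the required kind.\qed
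\end{proof}

\theory{L}{levels} Any system as in Lemma~\ref{lem-eq}, together with $\f{Holds}:\f B\to\Type$ and $\f{tt}:\f{Holds}\,\f{true}$.

\medskip
We write $a\doteq b$ for $\f{Holds}\,(\f{eq}\,a\,b)$. If $a:\Lv$ is a closed first-order term, $\rb a$ is the level denoted by its normal form.

\section{Dedukti theory for universe polymorphism}

The context $\Theta$ of \emph{names} has a variable $a_l:\Lv$ for each level $l$, and a variable
$$w_{f,l_1,\dots,l_n}\ :\ f\,a_{l_1}\dots a_{l_n}\doteq a_{f\,l_1\dots l_n}$$
for each $f\in\{0,\f s,\f{max},\imax\}$ of arity $n$ and all levels $l_1,\dots,l_n$. Since levels are classes, equivalent expressions have the same name. A judgment in $\Theta$ means a judgment in a finite part of it.

A level substitution $\theta$ induces the renaming $\hat\theta$ with $a_l\mapsto a_{l\theta}$ and $w_{f,\vec l}\mapsto w_{f,\vec l\theta}$. The \emph{closing substitution} $\kappa$ sends each $a_l$ to a fixed expression of the class $l$, and each $w_{f,\vec l}$ to $\f{tt}$.

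A \emph{frame} over $\va$ is a finite set $F$ of expressions in the variables $\va$ that contains $\va$ and is closed under subexpressions. Its context $\Theta_F$ consists of the $a_l$ for $l\in F$ and the $w_{f,\vec l}$ for $f\,\vec l\in F$. To declare $c$ with \emph{scheme} $T$ is to choose a frame with $\Theta_F\vdash_D T:\Type$ and to declare $c:\Pi\Theta_F,T$. We write $c\ang\theta$ for $c$ applied to the images under $\hat\theta$ of the variables of $\Theta_F$.

\begin{lemma}\label{lem-names}
In any confluent extension of $\Sigma_L$ that adds no rule for its symbols:
\begin{enumerate}
\item $\hat\theta$ and $\kappa$ are well-typed substitutions, $c\ang\theta:T\hat\theta$, and $c\ang\theta\hat\theta'=c\ang{\theta\theta'}$.
\item Let $\omega$ be a well-typed substitution of closed first-order terms and $\f{tt}$ for $\Theta_F$. Define $\theta_\omega$ by $\alpha\mapsto\rb{a_\alpha\omega}$. Then $\rb{a_l\omega}=l\theta_\omega$ for all $l\in F$.
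\end{enumerate}
\end{lemma}

\begin{proof}
The renaming $\hat\theta$ is well defined because $\simeq$ is stable under substitution, and it sends the type of each name to the type of its image. The claims on $c\ang\theta$ follow. Lemma~\ref{lem-eq} shows that $\kappa$ is well typed. For item 2, $\f{tt}$ has the type of $w_{f,\vec l}$ instantiated by $\omega$. By confluence and Lemma~\ref{lem-eq}, $\rb{a_{f\vec l}\,\omega}=f\,\rb{a_{l_1}\omega}\dots\rb{a_{l_n}\omega}$. We conclude by induction on the expression.\qed
\end{proof}

For example, a constant of type $\Pi A{:}\Sort\alpha,A\to A$ needs three levels $a,b,c$, standing for $\alpha$, $\f s\,\alpha$ and $\imax\,(\f s\,\alpha)\,\alpha$, and witnesses of $\f s\,a\doteq b$, $\imax\,a\,a\doteq a$ and $\imax\,b\,a\doteq c$. Item 2 says that every closed instance accepted by Dedukti comes from a Lean instance.

\section{Dedukti theory for PTS constructions and casts}\label{sec-ov}

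For the constructions of pure type systems (PTS) we use the codes of \cite{cd}, with witness arguments in the style of \cite{thire,ferey}.

\theory{P}{sorts and products}
$$\begin{array}{l}
\U:\Lv\to\Type\qquad\e:\Pi a{:}\Lv,\U\,a\to\Type\qquad\f u:\Pi a\,b{:}\Lv,(\f s\,a\doteq b)\to\U\,b\\
\pi:\Pi a\,b\,c{:}\Lv,\Pi A{:}\U\,a,(\e\,a\,A\to\U\,b)\to(\imax\,a\,b\doteq c)\to\U\,c\\
\e\,\_\,(\f u\,a\,\_\,\_)\rw\U\,a\qquad\e\,\_\,(\pi\,a\,b\,\_\,A\,B\,\_)\rw\Pi x{:}\e\,a\,A,\e\,b\,(B\,x)
\end{array}$$
In $\Theta$, we use the abbreviations
$$\begin{array}{c}
\e_lA=\e\,a_l\,A\qquad\f u_l=\f u\,a_l\,a_{\f sl}\,w_{\f s,l}\qquad\U_l=\e_{\f sl}\,\f u_l\\
\pi_{l,m}\,A\,B=\pi\,a_l\,a_m\,a_{\imax\,l\,m}\,A\,B\,w_{\imax,l,m}
\end{array}$$
and $\pi x{:}A,B$ for $\pi_{l,m}\,A\,(\lambda x{:}\e_lA,B)$. Note that $\U_l$ rewrites to $\U\,a_l$.

\theory{O}{overlap} We declare
$$\f O:\Pi a\,b{:}\Lv,\Pi A{:}\U\,a,\Pi B{:}\U\,b,\e\,a\,A\to\e\,b\,B\to\Type$$
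and write $M\ov N$ for $\f O\,a_l\,a_m\,A\,B\,M\,N$ when $M$ and $N$ are given with types $\e_lA$ and $\e_mB$. In particular, $A\ov B$ makes sense for $A:\U_l$ and $B:\U_m$. The following schemes are first quantified over those of $A:\U_\alpha$, $A':\U_{\alpha'}$, $B:A\to\U_\gamma$, $B':A'\to\U_{\gamma'}$ and $C:\U_\gamma$ that they mention. We omit $\e$ in front of codes used as types, and all arguments that can be inferred.
$$\begin{array}{r@{\ :\ }l}
\cast&A\to A\ov A'\to A'\\
\f{refl}&\Pi x{:}A,\ x\ov x\\
\f{sym}&\Pi x{:}A,\Pi z{:}C,\ x\ov z\to z\ov x\\
\f{trans}&\Pi x\,y{:}A,\Pi z{:}C,\ x\ov y\to y\ov z\to x\ov z\\
\f{coh}&\Pi x{:}A,\Pi z{:}C,\Pi e{:}A\ov A',\ x\ov z\to\cast\,x\,e\ov z\\
\f{app}&\Pi f{:}\pi_{\alpha,\gamma}AB,\Pi f'{:}\pi_{\alpha',\gamma'}A'B',\Pi x{:}A,\Pi x'{:}A',\\
\multicolumn{1}{r}{}&\qquad f\ov f'\to x\ov x'\to f\,x\ov f'\,x'\\
\f{lam}&\Pi f{:}\pi_{\alpha,\gamma}AB,\Pi f'{:}\pi_{\alpha',\gamma'}A'B',\Pi e{:}A\ov A',\\
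\multicolumn{1}{r}{}&\qquad(\Pi x{:}A,f\,x\ov f'(\cast\,x\,e))\to(\lambda x{:}A,f\,x)\ov(\lambda x{:}A',f'\,x)\\
\f{prod}&\Pi e{:}A\ov A',(\Pi x{:}A,B\,x\ov B'(\cast\,x\,e))\to\pi_{\alpha,\gamma}AB\ov\pi_{\alpha',\gamma'}A'B'
\end{array}$$
These symbols have no rewrite rule. In $\f{trans}$, it is essential that $x$ and $y$ have the same type. We put $\Sigma_0=\Sigma_L,\Sigma_P,\Sigma_O$.

Dedukti can abstract over levels, witnesses and proofs of $\ov$, which Lean cannot do. To recognize such abstractions, we give each well-typed type or type family $G$ a simple type, its \emph{skeleton}. We set $\sk(\U)=\sk(\e)=o$, every other family constant is its own base type, and
$$\begin{array}{l}
\sk(G\,M)=\sk(\lambda x{:}T,G)=\sk(G),\\
\sk(\Pi x{:}T,T')=o\ \text{ if }\sk(T)=\sk(T')=o,\quad\text{and }\sk(T)\to\sk(T')\text{ otherwise.}
\end{array}$$
Skeletons are invariant under substitution and reduction. The skeleton of an object is that of its type, and an \emph{$o$-object} is an object of skeleton $o$. A $\beta$-redex is \emph{administrative} unless its abstraction is an $o$-object. A \emph{certificate} of $M\ov N$ is a term of this type without administrative redex.

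\begin{definition}[Translation]\label{def-dec}
The judgment $\Delta\dec M:\e_lA$ is generated by the rules below. Here $\Delta$ is a list of declarations $x{:}\e_lA$, where $\dec A:\U_l$ holds in the preceding part.
\begin{itemize}
\item $x:\e_lA$ if this is in $\Delta$; $\ \f u_l:\U_{\f sl}$; and $c\ang\theta:(\e_lA)\hat\theta$ if the Lean constant $c$ has scheme $\e_lA$.
\item If $\Delta\dec A:\U_l$ and $\Delta,x{:}\e_lA\dec B:\U_m$, then, with $k=\imax\,l\,m$:
\begin{itemize}
\item $\pi x{:}A,B:\U_k$;
\item $\lambda x{:}\e_lA,M:\e_k(\pi x{:}A,B)$ if $\Delta,x{:}\e_lA\dec M:\e_mB$;
\item $M\,N:\e_mB[x/N]$ if $M:\e_k(\pi x{:}A,B)$ and $N:\e_lA$.
\end{itemize}
\item $\cast\,M\,e:\e_mB$ if $M:\e_lA$, $B:\U_m$, and $e$ is a certificate of $A\ov B$ in $\Theta,\Delta$.
\item $M:\e_lB$ if $M:\e_lA$, $B:\U_l$ and $A\equiv_DB$.
\end{itemize}
The erasure $M^\circ$ deletes casts, reads $\f u_l$, $c\ang\theta$, $\pi$ and $\e_lA$ as $\Sort l$, $c[\va\theta]$, $\Pi$ and $A^\circ$, and commutes with the other constructions. We call $M$ a \emph{decoration} of $M^\circ$. If $\Delta\dec A:\U_l$, $\Delta^\circ=\Gamma$ and $A^\circ=T$, then $|\Gamma|=\Delta\kappa$ and $\|T\|=(\e_lA)\kappa$ are \emph{translations} of $\Gamma$ and $T$. If moreover $\Delta\dec M:\e_lA$ and $M^\circ=t$, then $|t|=M\kappa$ is a translation of $t$.
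\end{definition}

\section{Dedukti theory for Lean's other constructions}\label{sec-sig}

The theory $\Sigma_E$ extends $\Sigma_0$ block by block. Theorem~\ref{th-sound}, applied to the earlier blocks, supplies the decorations needed at each step. Level variables that are not parameters of the block are replaced by $0$.

\medskip\noindent{\bf Axioms and definitions.} A constant $c[\va]:T$ gets a scheme $\e_lA$, where $A$ decorates $T$. If it is defined by $t$, we add $c\ang{\mathrm{id}}\rw M$, where $M:\e_lA$ decorates $t$. The frame is taken large enough to type $M$, and its names are the pattern variables.

\medskip\noindent{\bf Inductive families and quotients.} We decorate the data of the block, giving each term exactly the type that the decorated telescopes prescribe. For quotients, we use the evident cast-free decorations of the types of $A$, $R$, $B$, $f$ and $a$, and any decoration of the type of $h$. We then build the schemes and both sides of each equation by the formulas of Section~\ref{sec-env}. In these formulas every argument has literally the expected type, so no further cast is needed and the shape (\ref{eq-elim}) is kept.

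The constants of the block occur only at the identity instance. We may therefore do this construction with variables in their place, and choose the frames afterwards. We take \emph{one} frame $F$ for $I$ and all its constructors, and a frame $F'\supseteq F$ for $d$. If $R$ is the decorated right-hand side, we add the rule
\begin{equation}\label{eq-rule}
d\ang{\mathrm{id}}\,\vec p\,\vec z\,\vec x\,(c\,\vec n\,\vec p\,'\,\vec b)\rw R,
\end{equation}
where $\vec x$, $\vec p\,'$ and $\vec n$ are fresh variables, with one $n_i$ for each name of $F$.

\medskip\noindent{\bf Extra equations.} For $[\va]\ t\equiv u:T$, we declare a new constant with scheme $M\ov N$, where $M$ and $N$ decorate $t$ and $u$ at the same decoration of $T$.

\section{Soundness of the translation}

\begin{theorem}\label{th-sound}
For every environment $E$, the construction of $\Sigma_E$ can be carried out, and the result is orthogonal and has subject reduction. Every well-formed context $\Gamma$ has a decoration. For every decoration $\Delta$ of $\Gamma$:
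\begin{enumerate}
\item if $\Gamma\vdash T:\Sort l$, then $\Delta\dec A:\U_l$ for some decoration $A$ of $T$;
\item if $\Gamma\vdash t:T$ and $\Delta\dec A:\U_l$ decorates $T$, then $\Delta\dec M:\e_lA$ for some decoration $M$ of $t$, and $\Sigma_E,\Delta\kappa\vdash_DM\kappa:(\e_lA)\kappa$;
\item if moreover $\Gamma\vdash t\equiv u:T$, then $M\ov N$ has a certificate for all decorations $M,N:\e_lA$ of $t,u$.
\end{enumerate}
\end{theorem}

\begin{proof}[outline]
Any two decorations of one Lean term are related by $\ov$, whatever their types. The proof of this fact does not use transitivity. It lets us move a decoration to any other decoration of its type, and the theorem follows by induction on derivations. Rule (\ref{eq-rule}) preserves typing because $I$ takes all the names that $c$ takes.\qed
\end{proof}

Casts are needed only in the presence of extra equations. In particular, level equivalence and instantiation never require one by themselves.

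\begin{theorem}\label{th-free}
If $E$ has no extra equation, then $E$ and all well-formed contexts and well-typed terms have decorations without casts. When $E$ and $\Delta$ are so decorated, a term has a unique such decoration, items 1 and 2 of Theorem~\ref{th-sound} hold for these decorations, and $\Gamma\vdash t\equiv u:T$ implies $M\equiv_DN$.
\end{theorem}

\section{Conservativity of the translation}

\begin{theorem}\label{th-cons}
Let $|\Gamma|$ and $\|T\|$ be translations of $\Gamma$ and $T$. There is a computable map $M\mapsto M{\downarrow}$ such that $\Sigma_E,|\Gamma|\vdash_DM:\|T\|$ implies $\Gamma\vdash M{\downarrow}:T$, and $|t|{\downarrow}=t$ for every translation $|t|$. If $M$ and $N$ have type $\|T\|$ and $M\ov N$ is inhabited in $\Sigma_E,|\Gamma|$, then $\Gamma\vdash M{\downarrow}\equiv N{\downarrow}:T$.
\end{theorem}

\begin{proof}[outline]
Administrative reduction terminates, and its normal forms can be read as Lean terms with marks in place of casts. The difficulty is that Dedukti's conversion is untyped, whereas we cannot assume subject reduction for Lean. We go through an annotated calculus with typed equality, in which extra equations are used only to justify marks. A typed confluence argument shows that its equality contains untyped conversion between well-typed terms. Finally, each constant of $\Sigma_O$ is valid when $\ov$ is read as overlap.\qed
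\end{proof}

In particular, $\Sigma_E$ proves the translation of $\Pi P{:}\Sort0,P$ only if $E$ is inconsistent.

\section{Related work}

Cousineau and Dowek \cite{cd} encoded functional PTSs, and proved conservativity assuming normalization of the encoding. Assaf \cite{assaf} removed this assumption by normalizing only the redexes that have no counterpart in the source. Our administrative reduction follows his idea, and its termination proof adapts the erasure to simple types of \cite{hhp}. Felicissimo \cite{felicissimo} obtained adequate encodings by making abstraction and application explicit symbols.

Felicissimo and Winterhalter \cite{fw} treat impredicativity and cumulativity with a confluent and sound encoding that has a restricted form of conservativity. Like them, we state soundness through an inverse translation.

For universe levels, Genestier \cite{genestier} and G\'eran \cite{geran} compute normal forms by rewriting, and \cite{bv} builds on G\'eran's normal form. Witness arguments appear in the encodings of Thir\'e \cite{thire} and F\'erey \cite{ferey}. We avoid the need to identify different witnesses by naming them canonically.

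Replacing conversions by casts, and proving that two decorations of a term are heterogeneously equal, is the method of Oury \cite{oury} and of Winterhalter, Sozeau and Tabareau \cite{wst}. It was applied to Lean in \cite{lean4less} and to Dedukti in \cite{blot}; see also the explicit conversion proofs of \cite{vdgw}. Our constant $\f{app}$ has the form of Oury's axiom. What we add is the reading of $\ov$ as overlap, with the matching restriction on transitivity. This allows casts to be erased again in an unannotated calculus without assuming uniqueness of types.

Typed parallel reduction on annotated terms is due to Adams \cite{adams} and to Siles and Herbelin \cite{sh}. We extend it to eliminations and marks, using Takahashi's complete developments \cite{takahashi}. Carneiro \emph{et al.}\ \cite{inversion} prove injectivity of type formers by domain theory, for a smaller system with $\eta$-rules and proof irrelevance. We neither use nor prove such properties for Lean.

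\section{Conclusion and future work}

Lean environments, presented as in Section~\ref{sec-env}, have sound and conservative encodings in finite orthogonal Dedukti theories, and this does not depend on uniqueness of types or injectivity of sorts.

The translation has not been implemented. Frames accumulate along chains of definitions, and we give no polynomial bound on their size or on that of certificates. We also leave open whether conservativity survives when the $\eta$-rules for functions and structures are moved into Dedukti's conversion, as they are in \cite{bv}.

\begin{thebibliography}{99}
\bibitem{adams} Adams, R.: Pure type systems with judgemental equality. J. Funct. Program. 16(2) (2006)
\bibitem{assaf} Assaf, A.: Conservativity of embeddings in the $\lambda\Pi$ calculus modulo rewriting. TLCA (2015). arXiv:1504.05038
\bibitem{bv} Blanqui, F., Vaishnav, R.: Encoding Lean's type theory in Dedukti. arXiv:2609.24604 (2026)
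\bibitem{blot} Blot, V., Dowek, G., Traversi\'e, T., Winterhalter, T.: From rewrite rules to axioms in the $\lambda\Pi$-calculus modulo theory. FoSSaCS (2024). arXiv:2402.09024
\bibitem{carneiro} Carneiro, M.: The type theory of Lean. Master's thesis, Carnegie Mellon University (2019)
\bibitem{lean4lean} Carneiro, M.: Lean4Lean: verifying a typechecker for Lean, in Lean. TYPES (2025)
\bibitem{inversion} Carneiro, M., Coquand, T., Frabetti Mathieu, A., Lennon-Bertrand, M., Melli\`es, P.-A., Weirich, S.: Definitional inversion, without normalisation. arXiv:2607.13662 (2026)
\bibitem{cd} Cousineau, D., Dowek, G.: Embedding pure type systems in the lambda-Pi-calculus modulo. TLCA (2007)
\bibitem{vdgw} van Doorn, F., Geuvers, H., Wiedijk, F.: Explicit convertibility proofs in pure type systems. LFMTP (2013)
\bibitem{felicissimo} Felicissimo, T.: Adequate and computational encodings in the logical framework Dedukti. FSCD (2022)
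\bibitem{fw} Felicissimo, T., Winterhalter, T.: Impredicativity, cumulativity and product covariance in the logical framework Dedukti. FSCD (2024)
\bibitem{ferey} F\'erey, G.: Higher-order confluence and universe embedding in the logical framework. PhD thesis, Universit\'e Paris-Saclay (2021)
\bibitem{genestier} Genestier, G.: Encoding Agda programs using rewriting. FSCD (2020)
\bibitem{geran} G\'eran, Y.: Encoding impredicative hierarchy of type universes with variables. arXiv:2310.16595 (2023)
\bibitem{hhp} Harper, R., Honsell, F., Plotkin, G.: A framework for defining logics. J. ACM 40(1) (1993)
\bibitem{hurkens} Hurkens, A.: A simplification of Girard's paradox. TLCA (1995)
\bibitem{klop} Klop, J.W., van Oostrom, V., van Raamsdonk, F.: Combinatory reduction systems: introduction and survey. Theor. Comput. Sci. 121 (1993)
\bibitem{oury} Oury, N.: Extensionality in the calculus of constructions. TPHOLs (2005)
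\bibitem{saillard} Saillard, R.: Typechecking in the lambda-Pi-calculus modulo: theory and practice. PhD thesis, Mines ParisTech (2015)
\bibitem{sh} Siles, V., Herbelin, H.: Pure type system conversion is always typable. J. Funct. Program. 22(2) (2012)
\bibitem{takahashi} Takahashi, M.: Parallel reductions in $\lambda$-calculus. Inf. Comput. 118(1) (1995)
\bibitem{thire} Thir\'e, F.: Interoperability between proof systems using the logical framework Dedukti. PhD thesis, Universit\'e Paris-Saclay (2020)
\bibitem{lean4less} Vaishnav, R.: Lean4Less: eliminating definitional equalities from Lean via an extensional-to-intensional translation. ICTAC (2025)
\bibitem{wst} Winterhalter, T., Sozeau, M., Tabareau, N.: Eliminating reflection from type theory. CPP (2019)
\end{thebibliography}

\newpage
\noindent{\bf Proof of Theorem~\ref{th-sound}.}

\medskip
An equality $t\equiv u:T$ is \emph{realized} in $\Delta$ if there are decorations $\Delta\dec M,N:\e_lA$ of $t$, $u$ and $T$, and a certificate of $M\ov N$. A theory \emph{realizes} $E$ if each constant $c[\va]:T$ has a scheme $\e_lA$ where $\dec A:\U_l$ decorates $T$, and each equation of $E$ is realized in the empty context. We first work in an extension of $\Sigma_0$ that realizes $E$.

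The certificates below are built by applying constants, by forming abstractions as arguments of constants, and by substituting $o$-objects or names for variables. These operations create no administrative redex.

\begin{enumerate}[label={\bf(\alph*)},itemsep=1mm]
\item If $\Delta\dec M:\e_lA$, then $\Theta,\Delta\vdash_DM:\e_lA$ and $\Delta\dec A:\U_l$. The judgment $\dec$ is stable under weakening, under $\hat\theta$, and under substitution of a decoration for a variable of the same type. Erasure commutes with these operations.

Proof: Each claim is an induction on the derivation. Stability uses Lemma~\ref{lem-names} and the corresponding property of $\vdash_D$ for certificates. Typing in Dedukti uses $\e_k(\pi x{:}A,B)\equiv_D\Pi x{:}\e_lA,\e_mB$. The claim $A:\U_l$ uses substitution in the case of an application.

\item If $\Delta\dec M:\e_lA$, $\Delta\dec N:\e_mB$ and $M^\circ=N^\circ$, then $M\ov N$ has a certificate.

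Proof: By induction on the size of $M^\circ$, then on the total size of the two derivations. If one derivation ends with a conversion, we use the induction hypothesis and Dedukti's conversion. If it ends with a cast, we use the induction hypothesis, $\f{coh}$ and $\f{sym}$. Otherwise both end with the same rule.

For a variable, a sort or a constant, the two judgments coincide and $\f{refl}$ applies. For an application, we use the induction hypothesis twice and $\f{app}$.

For an abstraction or a product, let $A_1,A_2$ be the domains and $M_1,N_1$ the bodies. The induction hypothesis gives $e:A_1\ov A_2$. In $\Delta,x{:}\e A_1$, the terms $M_1$ and $N_1[x/\cast\,x\,e]$ decorate the same proper subterm of $M^\circ$. The induction hypothesis relates them, and we conclude with $\f{lam}$ or $\f{prod}$.

\item Let $\Delta\dec B:\U_m$. If $t$ has a decoration at some type erasing to $B^\circ$, then it has one of type $\e_mB$. If $t\equiv u:B^\circ$ is realized in $\Delta$, then $M'\ov N'$ has a certificate for all decorations $M',N':\e_mB$ of $t,u$.

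Proof: Let $M:\e_lA$ with $A^\circ=B^\circ$. By (a) and (b) there is $e:A\ov B$, and we take $\cast\,M\,e$. From $M\ov N$ we get $\cast\,M\,e\ov\cast\,N\,e$ by $\f{coh}$ and $\f{sym}$. By (b), $M'\ov\cast\,M\,e$ and $\cast\,N\,e\ov N'$. These four terms have the same type, so $\f{trans}$ applies.

\item Let $e$ be a certificate of $A\ov A'$, for decorated types in $\Delta$. Let $\Delta,x{:}\e A\dec M,N:\e B$, with a certificate of $M\ov N$. Put $N^e=N[x/\cast\,x\,(\f{sym}\,e)]$, a decoration in $\Delta,x{:}\e A'$. Then $M\ov N^e[x/\cast\,x\,e]$ has a certificate in $\Delta,x{:}\e A$.

Proof: By (b), $N\ov N^e[x/\cast\,x\,e]$. Since $M$ and $N$ have the same type, $\f{trans}$ applies.
\end{enumerate}

We now prove the following by induction on Lean derivations. A well-formed $\Gamma$ has a decoration. For every decoration $\Delta$ of $\Gamma$, a judgment $\Gamma\vdash t:T$ is the erasure of some $\Delta\dec M:\e_lA$, and a judgment $\Gamma\vdash t\equiv u:T$ is realized in $\Delta$. By (c), we may choose the decoration of the type whenever we use the induction hypothesis. We always choose $\f u_l$ for $\Sort l$. For $\Pi x{:}A,B$, we choose the code $\pi x{:}A,B$ obtained from the formation premises. We keep the letters $A$ and $B$ for the decorated types.
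\begin{itemize}[itemsep=1mm]
\item Contexts, variables, sorts, constants, and the typing versions of (prod), (lam) and (app) follow from the corresponding clauses of Definition~\ref{def-dec}.
\item An instance of an equation of $E$ is realized by (a).
\item Reflexivity and symmetry use $\f{refl}$ and $\f{sym}$. For transitivity, (c) lets us take one type and one decoration of the middle term, and $\f{trans}$ applies.
\item (conv). The second premise gives $e:A\ov B$. We decorate the first at $A$ and cast along $e$. For an equality, we then use $\f{coh}$ and $\f{sym}$.
\item $(\beta)$. The decorations $(\lambda x{:}\e A,M)\,N$ and $M[x/N]$ have the same type and are convertible, so $\f{refl}$ applies.
\item (prod). We have $e:A\ov A'$ and, in $\Delta,x{:}\e A$, a certificate of $B\ov B'$. By (d) and $\f{prod}$, we get $(\pi x{:}A,B)\ov(\pi x{:}A',B'^e)$. Both have type $\U_{\imax\,l\,m}$.
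\item (lam). We have $e:A\ov A'$ and $M\ov M'$ at type $B$. By (d) and $\f{lam}$, we get $(\lambda x{:}\e A,M)\ov(\lambda x{:}\e A',M'^e)$. The types are $\pi x{:}A,B$ and $\pi x{:}A',B^e$, which are related by $\f{refl}$, (d) and $\f{prod}$. We cast the second abstraction to the first type, and use $\f{coh}$ and $\f{sym}$.
\item (app). We have $M\ov M'$ at type $\pi x{:}A,B$ and $N\ov N'$ at type $A$. By $\f{app}$, $M\,N\ov M'N'$, at the types $B[x/N]$ and $B[x/N']$. Applying $\f{app}$ to $\f{refl}\,(\lambda x{:}\e A,B)$ and to $N\ov N'$ relates these two types. We cast $M'N'$ as in the previous case.
\end{itemize}
With (a), (c) and Lemma~\ref{lem-names}, this gives items 1 to 3 in any theory realizing $E$.

By induction on $E$, the decorations required in Section~\ref{sec-sig} therefore exist, and $\Sigma_E$ realizes $E$. Indeed, an extra equation is realized by its constant. The two sides of any other equation become convertible, so it is realized by $\f{refl}$.

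All rules are left-linear. Outside $\Sigma_L$, the symbols below the root of a left-hand side are $\f u$, $\pi$ and constructors, and these head no rule. Two rules with the same head have different such symbols at the same position. Hence $\Sigma_E$ is orthogonal, and confluent.

It remains to show that the rules preserve typing. For $\Sigma_L$, for $\e$ and for definitions, this follows directly from inversion and injectivity of products. Consider a well-typed instance
$$d\,\omega\,\vec p\,\vec z\,\vec x\,(c\,\omega'\,\vec p\,'\,\vec b)$$
of the left-hand side of (\ref{eq-rule}). By injectivity of products, the arguments of $d$ and of $c$ fit their declared telescopes. The last argument of $d$ thus has two types, of the forms
$$\e\,\_\,(I\,\omega|_F\,\vec p\,\vec x)\qquad\text{and}\qquad\e\,\_\,(I\,\omega'\,\vec p\,'\,\vec u[\omega',\vec p\,',\vec b]).$$
They are convertible, and their reducts have the same forms. Hence $\omega'\equiv_D\omega|_F$, $\vec p\,'\equiv_D\vec p$ and $\vec x\equiv_D\vec u\sigma$, where $\sigma=(\omega,\vec p,\vec z,\vec b)$. So $\sigma$ is a well-typed substitution for the context of the decorated equation. The type of our instance is convertible to the type of that equation under $\sigma$, which is a type of $R\sigma$.\qed

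\bigskip
\noindent{\bf Proof of Theorem~\ref{th-free}.}

\medskip
Remove the cast rule from Definition~\ref{def-dec}. Then two decorations of one term in $\Delta$ are identical, by induction on the term. Indeed, the only possible difference is in the levels attached to a binder. But if $A:\U_l$ and $A:\U_{l'}$, uniqueness of types in Dedukti gives $\U\,a_l\equiv_D\U\,a_{l'}$, and confluence gives $l=l'$. This replaces (b), and makes the adjustments of (c) unnecessary.

Now repeat the induction on derivations, reading ``$M\ov N$ has a certificate'' as $M\equiv_DN$. The equivalence and congruence rules, and $(\beta)$, hold for $\equiv_D$. In (conv), the decorated types are convertible and have the same level, so the last rule of Definition~\ref{def-dec} replaces the cast. The same rule retypes the bound variable in (prod) and (lam), and the right-hand side in (lam) and (app). Finally, the two sides of every equation of $E$ are convertible, since there is no extra equation.\qed

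\bigskip
\noindent{\bf Proof of Theorem~\ref{th-cons}.}

\medskip
Until the last step we work in a fixed prefix $\Sigma$ of $\Sigma_E$ that contains $\Sigma_0$. It is confluent and has subject reduction, by the proof above. Lean judgments always refer to the whole of $E$.

\medskip\noindent\emph{Step 1: reading Dedukti terms.} A term is \emph{pure} if it has no administrative redex and is well typed in a context whose variables are all $o$-objects. Such a context is pure if its types are pure. Translations are pure.

\begin{enumerate}[label={\bf(\alph*)},itemsep=1mm]
\item Administrative reduction terminates on well-typed objects and families. Pure terms are closed under all reductions.

Proof: We map an object of skeleton $\tau$ to a simply typed term of type $\tau$. We map a family of kind $\Pi\vec x{:}\vec T,\Type$ to a term of type $\sk(\vec T)\to\iota$, where $\iota$ is a new base type. Variables and constants are kept, and $@$, $\ell$ and $q_\tau$ are new constants. Put $(M\,N)^*=@\,M^*N^*$ if $M$ is an $o$-object, and $M^*N^*$ otherwise. Put $(\lambda x{:}T,M)^*=\ell\,T^*(\lambda x,M^*)$ if the abstraction is an $o$-object, and $(\lambda y,\lambda x,M^*)\,T^*$ otherwise, with $y$ fresh. Put $(\Pi x{:}T,T')^*=q_{\sk(T)}\,T^*(\lambda x,T'^*)$. This map commutes with substitution and sends an administrative step to at least one $\beta$-step. Termination follows from that of the simply typed $\lambda$-calculus.

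A redex in a pure term is a type or an object of base skeleton. Contracting it substitutes objects of base skeleton into a term without administrative redex. An abstraction of base skeleton is an $o$-object, so no administrative redex appears.

\item A pure object of a data type of $\Sigma_L$ is a closed first-order term, and a pure object of skeleton $\f{Holds}$ is $\f{tt}$. A pure object of skeleton $\f O$ is a full application of a constant of $\Sigma_O$ or of the constant of an extra equation. Pure $o$-objects and pure types of skeleton $o$ have the forms
\begin{align*}
M&=x\mid M\,M\mid\lambda x{:}T,M\mid\f u\,a\,b\,w\mid\pi\,a\,b\,c\,A\,B\,w\mid c\,\omega\mid\cast\,\omega\,A\,B\,M\,e\\
T&=\U\,a\mid\e\,a\,M\mid\Pi x{:}T,T
\end{align*}
where $A$ and $B$ are $o$-objects, and $\omega$ instantiates all the names of the frame.

Proof: If the head of an application is a variable or an abstraction, it is an $o$-object, and so are the arguments and the result. Otherwise the head is a constant, and we inspect its skeleton. The last argument of $\f u$, $\pi$ and $\cast$ is not an $o$-object, so their partial applications are not $o$-objects.
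\end{enumerate}

\emph{Marked terms} are Lean terms with one more construction, the mark $\ang{t:B}$. Let $B\bullet x$ be $B_0$ if $B=\lambda x{:}T,B_0$, and $B\,x$ otherwise. We read the terms of (b) as marked terms. The map $\rb\cdot$ commutes with variables, application, $\lambda$ and $\Pi$, and
$$\begin{array}{l}
\rb{\f u\,a\,b\,w}=\rb{\U\,a}=\Sort\rb a\qquad\rb{\e\,a\,M}=\rb M\qquad\rb{c\,\omega}=c[\va\theta_\omega]\\[1mm]
\rb{\pi\,a\,b\,c\,A\,B\,w}=\Pi x{:}\rb A,\rb{B\bullet x}\qquad\rb{\cast\,\omega\,A\,B\,M\,e}=\ang{\rb M:\rb B}.
\end{array}$$
Erasure extends to marked terms by $\ang{t:B}^\circ=t^\circ$. For a decoration $X$, we have $\rb{X\kappa}^\circ=X^\circ$. If the names of $X$ lie in $\Theta_F$ and $\omega$ is a pure well-typed instance of $\Theta_F$, Lemma~\ref{lem-names} gives
\begin{equation}\label{eq-inst}
\rb{X\omega}=\rb{X\kappa}\theta_\omega.
\end{equation}

We reduce marked terms by $\beta$ and, for each definition or elimination rule of $\Sigma$ with right-hand side $R$, by the rules
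$$c[\va\theta]\to\rb{R\kappa}\theta\qquad\text{or}\qquad d[\va\theta]\,\vec p\,\vec z\,\vec x\,(c[\vec l]\,\vec p\,'\,\vec b)\to\rb{R\kappa}\theta$$
for all $\theta$ and $\vec l$. This system is orthogonal, hence confluent. Let $\sim$ be its conversion.

\begin{enumerate}[label={\bf(\alph*)},itemsep=1mm,start=3]
\item If $X\equiv_DY$ are pure and of skeleton $o$, then $\rb X\sim\rb Y$.

Proof: We have $\rb{B\bullet x}\sim\rb B\,x$, and hence $\rb{X[x/N]}\sim\rb X[x/\rb N]$ by induction. By confluence and (a), it suffices to treat one step from $X$ to $Y$. A step in a level or in a discarded subterm changes nothing. Any other $\beta$-step, and any step on $\e$, gives a $\beta$-conversion. A definition or elimination step gives the corresponding marked step, up to $\beta$, by (\ref{eq-inst}).
\end{enumerate}

\medskip\noindent\emph{Step 2: an annotated calculus.} An \emph{annotated term} is a marked term in which every product, abstraction and application $n$ carries an annotated term $C$, written $n^C$. The map $t\mapsto t^-$ deletes annotations, and $t^\circ$ deletes marks as well. The calculus $K$ on annotated terms has the rules of Lean, with these changes.
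\begin{itemize}
\item If (prod), (lam) or (app) concludes $n:T$ or $n\equiv n':T$, its version in $K$ concludes $n^C:C$ or $n^C\equiv n'^{C'}:C$. The added premises say that $C$ and $C'$ have sorts and are $\cong T$. A product used as a type in these rules is annotated with its sort. The abstraction and the application in $(\beta)$ are annotated with the types that (lam) and (app) give them.
\item If $\Gamma\vdash_Kt:A$ and $\Gamma\vdash_KB:\Sort m$, and if $A^\circ\cong B^\circ$ holds \emph{in Lean} in $\Gamma^\circ$, then $\Gamma\vdash_K\ang{t:B}:B$. If also $t\equiv t':A$ and $B\equiv B':\Sort m$, then $\ang{t:B}\equiv\ang{t':B'}:B$.
\item The constants are the Lean constants of $\Sigma$. The equations are those of its definitions and eliminations, in open form $\Xi\vdash L\equiv R:T$. They give $L\theta\sigma\equiv R\theta\sigma:T\theta\sigma$ for every well-typed substitution $\sigma$ for $\Xi\theta$. There are no extra equations.
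\end{itemize}
For the last clause we need the following hypothesis, which Step 4 discharges.
\begin{quote}
(H) Each decorated constant type and each decorated equation of $\Sigma$, including the extra ones, has an annotated version that is well typed in the calculus $K$ of the preceding prefix. For each of its components $X$, deleting annotations gives $\rb{X\kappa}$.
\end{quote}

\begin{enumerate}[label={\bf(\alph*)},itemsep=1mm,start=4]
\item Erasure sends derivable judgments of $K$ to derivable judgments of Lean. The calculus $K$ has weakening, substitution, context conversion, functionality and validity.

Proof: Each rule erases to a Lean rule, an equation instance or a premise, followed by conversions along $\cong$. The structural properties follow by the usual inductions, in the order listed. The Lean premise of the mark rule is preserved thanks to erasure and the structural properties of Lean.

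\item In $K$, two types of a term are equal at some sort, and an equality holds at every type of either side.

Proof: By inversion, every type of $t$ is $\cong$ to a type determined by the root of $t$: its annotation, the target of its mark, its declared type, or the next sort. So two types of $t$ are related by $\cong$, and (conv) transports equalities between them. Applying this to the types in a chain for $\cong$, we put all its steps at one sort and compose them.
\end{enumerate}
We now omit the type in equalities of $K$. By (e), $\equiv$ is an equivalence relation on well-typed terms. By inversion, (e) and the congruence rules, replacing the immediate subterms or the annotation of a well-typed term by equal ones gives an equal term.

A \emph{redex} of $K$ is a term $t$ such that $t^-$ is a redex. Its \emph{arguments} $\sigma$ are $(b,a)$ for a $\beta$-redex $((\lambda x{:}A,b)^P\,a)^C$, nothing for a definition, and $(\vec p,\vec z,\vec b)$ for an elimination. Its \emph{contractum} $r(\sigma)$ is $b[x/a]$ in the first case. Otherwise it is $R\theta\sigma$, where $\theta$ is read from the head constant. A well-typed redex $t$ is \emph{good} if $t\equiv r(\sigma)$ and its arguments have the expected types: $a:A$ for $\beta$, and $\sigma:\Xi\theta$ otherwise.

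Parallel reduction $\Gamma\vdash t\Rightarrow t'$ is defined inductively, on well-typed $t$, by three clauses.
\begin{itemize}
\item Variables, sorts and constants reduce to themselves.
\item \emph{Congruence}: reduce all immediate subterms other than the annotation, and replace the annotation, if there is one, by any equal term. A body is reduced in the context extended with the original domain.
\item \emph{Contraction}: a good redex with arguments $\sigma$ reduces to $r(\sigma')$ if $\sigma\Rightarrow\sigma'$.
\end{itemize}

\begin{enumerate}[label={\bf(\alph*)},itemsep=1mm,start=6]
\item If $t\equiv u$ in $K$, then $t$ and $u$ have a common $\Rightarrow^*$-reduct.

Proof: The relation $\Rightarrow$ is reflexive, and stable under weakening and context conversion. By induction, $t\Rightarrow t'$ implies $t\equiv t'$; for a contraction, $t\equiv r(\sigma)\equiv r(\sigma')$ by goodness and functionality.

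Next, if $t\Rightarrow t'$ and $\rho\Rightarrow\rho'$ with $\rho$ a well-typed substitution, then $t\rho\Rightarrow t'\rho'$. This is an induction on $t\Rightarrow t'$: good redexes remain good under $\rho$, and functionality gives $C\rho\equiv C'\rho'$ for annotations.

Suppose that a good redex $t$ with arguments $\sigma$ reduces to $t'$ by congruence. The subterms forming its pattern (the abstraction, the partial applications of $d$, and the applications of $c$) are not redexes. So $t'$ is a redex for the same rule, with arguments $\sigma'$ such that $\sigma\Rightarrow\sigma'$. These have the expected types because $\sigma\equiv\sigma'$, and $t'\equiv t\equiv r(\sigma)\equiv r(\sigma')$. Thus $t'$ is good.

Define $t^\sharp=r(\sigma^\sharp)$ if $t$ is a good redex. Otherwise, apply $\sharp$ to the immediate subterms and keep the annotation. We claim that $t\Rightarrow t'$ implies $t'\Rightarrow t^\sharp$, by induction on $t$. If $t$ is not a good redex, we use congruence, restoring the annotation and converting the context under a binder. If $t$ is good and was contracted, the substitution property gives $r(\sigma')\Rightarrow r(\sigma^\sharp)$. If $t$ is good and was not contracted, then $t'$ is good, and we contract it.

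So $\Rightarrow$ has the diamond property, and joinability is transitive. We conclude by induction on the derivation of $t\equiv u$. The congruence rules are simulated by sequences of congruence steps. The left-hand sides of $(\beta)$ and of the equation instances are good redexes.

\item In $K$, equal sorts have the same level, equal products have equal domains and codomains, and equal full applications of a type former $I$ have the same levels and equal arguments.

Proof: Such terms are not redexes, and neither are the partial applications of $I$. They reduce componentwise, so (f) applies.

\item Two well-typed products, abstractions, applications or marks are equal if their immediate subterms, annotations excepted, are equal. Consequently, well-typed terms with $t^-=u^-$ are equal.

Proof: It suffices to show that the annotations are equal. For products, (e) and (g) show that the domains have the same level, and so do the codomains. For abstractions, the bodies have equal types by (e), and we use the case of products. For applications $f\,a$ and $f'a'$, the types $\Pi x{:}A,B$ and $\Pi x{:}A',B'$ of $f$ and $f'$ are equal by (e). Then $B[x/a]\equiv B'[x/a']$ by (g) and functionality. The consequence follows by induction on $t^-$.

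\item If $t$ is well typed and $t^-\to^*s$, then $t\equiv t'$ for some $t'$ with $t'^-=s$. If $t$ and $u$ are well typed in $\Gamma$ and $t^-\sim u^-$, then $t\equiv u$.

Proof: We show that every well-typed redex is good. This is immediate for a definition. For $((\lambda x{:}A,b)^P\,a)^C$, inversion gives $b:B$, $a:A_1$, $C\equiv B_1[x/a]$ and $\Pi x{:}A,B\equiv P\equiv\Pi x{:}A_1,B_1$. By (g), $A\equiv A_1$, so $a:A$. By (h), the redex is equal to the left-hand side of an instance of $(\beta)$ with the same contractum.

Consider an elimination redex $d[\va\theta]\,\vec p\,\vec z\,\vec x\,(c[\vec l]\,\vec p\,'\,\vec b)$. By (H) and (h), the copies of $\vec P$, $\vec Z$, $\vec B$ and $\vec u$ in the types of $d$ and $c$ and in the equation are equal, so we need not distinguish them. By inversion and (g), the arguments of $d$ and $c$ fit their telescopes. We compare the two types of the last argument of $d$, using (e) and (g). This shows that $\vec l$ is the list that $\theta$ gives to $I$, that $\vec p\,'\equiv\vec p$, and then that $\vec x\equiv\vec u\theta\sigma$. Hence $\sigma:\Xi\theta$. By (h), the redex is equal to $L\theta\sigma$, and so to $R\theta\sigma$.

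A step from $t^-$ therefore lifts to the contraction of a good redex in $t$, which preserves equality. This proves the first claim. The second follows from the first, confluence of marked reduction, and (h).
\end{enumerate}

\medskip\noindent\emph{Step 3: from Dedukti to $K$.} Let $\Delta$ be a pure context, and $\Gamma$ a well-formed context of $K$ with $\Gamma^-=\rb\Delta$. Let $X$ be an object or a type of skeleton $o$ in $\Delta$. A term $t$, well typed in $\Gamma$, \emph{represents} $X$ if $t^-\sim\rb{X'}$ for some pure $X'\equiv_DX$. Such an $X'$ exists by (a). By (c) and (i), representatives of convertible terms are equal in $K$. By (d), their erasures are then equal in Lean.

\begin{enumerate}[label={\bf(\alph*)},start=10]
\item For pure terms in $\Delta$:
\begin{enumerate}[label=\arabic*.]
\item If $T$ is a type of skeleton $o$, then $\Gamma\vdash_KA:\Sort l$ for some $A$ and $l$ with $A^-=\rb T$.
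\item If $M:T$ is an $o$-object, then $\Gamma\vdash_Kt:A$ for some $t$ with $t^-=\rb M$ and some $A$ representing $T$.
\item If $e:\f O\,a\,b\,A\,B\,M\,N$, then $M,A,N,B$ have representatives $m:A'$ and $n:B'$ whose erasures overlap in $\Gamma^\circ$.
\end{enumerate}
\end{enumerate}
The conclusion of item 3 does not depend on the choice of representatives. We prove the three items together, for all $\Delta$ and $\Gamma$, by induction on the size of the term, following (b). By uniqueness of types in Dedukti, it is enough to treat one type of each term.

For item 1, $\U\,a$ is represented by $\Sort\rb a$. For $\e\,a\,M$, item 2 gives a term whose type represents $\U\,a$, and is therefore equal to $\Sort\rb a$. For a product, we use the induction hypothesis twice and (prod).

For item 2, the cases are as follows.
\begin{itemize}[itemsep=1mm]
\item A variable is immediate. For an abstraction, we use item 1 on the domain, item 2 on the body, validity and (lam).
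\item For $M\,N$, inversion and (a) give $M:\Pi x{:}T_1,T_2$ and $N:T_1$ with $T_1,T_2$ pure. Let $t:P$ and $u$ be given by the induction hypothesis. We have $P^-\sim\Pi x{:}\rb{T_1},\rb{T_2}$. By confluence and (i), $P$ is equal to a product $\Pi x{:}A,B$ with $A^-\sim\rb{T_1}$ and $B^-\sim\rb{T_2}$. Both $A$ and the type of $u$ represent $T_1$, so $u:A$. We take $(t\,u)^{B[x/u]}$, whose type represents $T_2[x/N]$.
\item For $\f u\,a\,b\,w$, we have $w=\f{tt}$, so $\rb b=\f s\rb a$.
\item For $\pi\,a\,b\,c\,A\,B\,w$, likewise $\rb c=\imax\rb a\rb b$. We apply the induction hypothesis to $A$, and to the pure term $B\bullet x$ in $\Delta,x{:}\e\,a\,A$, which is smaller than the whole term. We conclude with (prod).
\item For $c\,\omega$, we take $c[\va\theta_\omega]$, by (H) and (\ref{eq-inst}).
\item For $\cast\,\omega\,A\,B\,M\,e$, the induction hypothesis gives $A':\Sort l$, $B':\Sort m$ and $t:A'$. For $e$, it gives a Lean term $S$ with $S\equiv A'^\circ:\Sort l$ and $S\equiv B'^\circ:\Sort m$. Hence $A'^\circ\cong B'^\circ$, and $\ang{t:B'}$ is well typed.
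\end{itemize}

For item 3, the term is a constant applied to all its arguments. Item 2 gives representatives of the arguments that are $o$-objects. Item 3 applies to the arguments of skeleton $\f O$. For the last argument $h$ of $\f{lam}$ or $\f{prod}$, it applies to $h\bullet x$, in the context extended by $x{:}A$.

Going from left to right in the scheme, each expected type and each side of a $\ov$ is represented by the corresponding construction of $K$ on the earlier representatives. Lemma~\ref{lem-names} gives the right levels, and a cast is represented by a mark, justified as in item 2. Since representatives are unique up to $\equiv$, the representative of each argument has its expected type. It remains to check overlap in Lean. We use the letters of the schemes for the erased representatives, and call the term $s$ in the definition of overlap a \emph{mediator}. A hypothesis $e:A\ov A'$ has a mediator $S$, so that $A\cong A'$.
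\begin{itemize}[itemsep=1mm]
\item $\f{refl}$: take $x$. $\f{sym}$: keep the mediator.
\item $\f{trans}$: the first hypothesis gives $x\equiv y:A$, because both of its equalities are at type $A$. Keep the mediator of the second hypothesis.
\item $\f{coh}$: the cast erases to $x$, and $s\equiv x:A$ gives $s\equiv x:A'$. Keep the mediator.
\item $\f{app}$: let $s_1$ and $s_2$ be the mediators. Two separate uses of (app) give $s_1s_2\equiv f\,x:B\,x$ and $s_1s_2\equiv f'x':B'x'$.
\item $\f{lam}$: under $x{:}A$, we have $s\equiv f\,x:B\,x$ and $s\equiv f'x:B'x$. By context conversion, the second equality also holds under $x{:}A'$. Two uses of (lam) show that $\lambda x{:}S,s$ is equal to $\lambda x{:}A,f\,x$ at type $\Pi x{:}A,B\,x$, and to $\lambda x{:}A',f'x$ at type $\Pi x{:}A',B'x$.
\item $\f{prod}$: in the same way, two uses of (prod) show that $\Pi x{:}S,s$ is a mediator.
\item The constant of an extra equation $t\equiv u:T$, applied to $\omega$: (H) and (\ref{eq-inst}) give representatives that erase to $t\theta_\omega$, $u\theta_\omega$ and $T\theta_\omega$. The first of these is a mediator.
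\end{itemize}
This proves (j).

\medskip\noindent\emph{Step 4: conclusion.} We prove (H) by induction on the prefix, one declaration or rule at a time. It is empty for $\Sigma_0$. The decorated type of a new constant is well typed in the preceding prefix. So are the telescope, the type and both sides of a new decorated equation, taken before linearization. After applying $\kappa$, these terms are pure. Items 1 and 2 of (j), for the preceding prefix, give annotated versions. By (i), both sides of an equation have the annotated type. We replace by $0$ any level variable in the annotations that is not a parameter. Hence (H) and (j) hold for $\Sigma_E$.

Now let $|\Gamma|$ and $\|T\|$ be translations, and let $M:\|T\|$. Let $M'$ be the pure term obtained from $M$ by leftmost administrative reduction, and put $M{\downarrow}=\rb{M'}^\circ$. Item 1 of (j), used along the context and then on $\|T\|$, gives a context and a type of $K$ that erase to $\Gamma$ and $T$. Item 2 and (i) give a term of this type that erases to $M{\downarrow}$. By (d), $\Gamma\vdash M{\downarrow}:T$. A translation $|t|=X\kappa$ is already pure, so $|t|{\downarrow}=\rb{X\kappa}^\circ=X^\circ=t$.

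Finally, if $M\ov N$ is inhabited, it has a pure inhabitant by (a). By item 3 of (j), $M{\downarrow}:T$ and $N{\downarrow}:T$ overlap in $\Gamma$. The two types being the same, $\Gamma\vdash M{\downarrow}\equiv N{\downarrow}:T$.\qed

\end{document}
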